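# A Sharp Threshold for Exploration with Randomly Corrupted Transferred Action-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for action-value transfer in reinforcement learning usually require a condition, such as weak admissibility, to hold at every state. We determine how often it may fail when failures occur at random. Consider a discounted MDP with $N$ states and a fixed number $K$ of actions. Independently across states, a transferred value is missing with probability $\lambda<1$. Otherwise it is too high with probability $p$ and too low with probability $q$. The rates are known, with $p,q>0$ and $p+q<1$. An adversary chooses the wrong values, and the others are exact. Let $I=(1-\lambda)\,\mathrm{kl}(1-q\,\|\,p)$.

If $I>\ln K$, an agent that can reset to its start state learns a policy that is $\epsilon$-optimal there with probability $1-\delta$, in any such MDP. Its cost is polynomial in the horizon, $1/\epsilon$, $1/\delta$, and a given bound on the number of states reachable by near-optimal actions. The degree depends on $K$ and the rates, and $N$ does not appear. If $I\le\ln K$, then $\Omega(N/\log N)$ samples can be necessary, even with a simulator and even when those other quantities are polylogarithmic in $N$. If the values are instead independent across states and the overestimates have bounded density, there is no threshold: any constant fraction of correct values suffices.

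**Keywords:** Reinforcement Learning, Transfer Learning, Sample Complexity, Error Correction

## 1. Introduction

Transfer learning (TL) in reinforcement learning (RL) uses the solution of a source task to reduce the experience needed in a target task [Taylor and Stone, 2009]. A common method copies action-values through an intertask mapping. Such a mapping is usually incomplete, and some of its correspondences are wrong. How incomplete and how wrong can it be before transfer stops helping?

Mann and Choe [2012] gave a sufficient condition for positive transfer. Relaxing the admissible heuristics of Strehl et al. [2009], they asked only that each state have one near-optimal action whose value is not underestimated. Their experiments went beyond this condition. Transfer succeeded although some frequently visited states violated it, and training time grew roughly linearly as parts of the mapping were deleted at random. They also noted that their learner may never recover from a violation.

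Later guarantees of positive transfer also impose a condition at every state. Examples are the distillation condition of Golowich and Moitra [2022], the uniform model error of Feng et al. [2019], and the multiplicative accuracy of Gupta et al. [2022]. Golowich and Moitra keep sublinear regret when their condition fails, but not the improvement over learning from scratch. Some restriction on errors is needed, since one adversarially placed error can make an approximate model useless [Jiang, 2018].

Randomly placed errors have been studied for search in deterministic trees. Relevant work includes sequential decoding [Fano, 1963], navigation with permanently noisy advice [Boczkowski et al., 2021], and detection of a planted path [Arias-Castro et al., 2008]. In the last problem the threshold occurs where a relative entropy equals the logarithm of the branching factor. These methods score individual paths. In a stochastic MDP a good path does not certify a good action, values change along the optimal trajectory, and one wrong entry may be met many times.

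We show that a threshold of the same form nevertheless governs all finite discounted MDPs. For a fixed number $K$ of actions, known error rates, and error locations that are independent across states, we prove the following.

1. If the information $I$ per entry exceeds $\ln K$, an agent with resets learns in polynomial time. The size of the state space is replaced by a given bound on the number of states reachable by near-optimal actions (Theorem 4). With a simulator, any one optimal action-value can be recovered at a cost that involves no count of states (Theorem 5).
2. If $I\le\ln K$, there are deterministic tasks on which transfer saves at most a logarithmic factor over sampling every state-action pair (Theorem 6). The worst-case cost therefore jumps from polylogarithmic to nearly linear in $N$ at the threshold, for tasks with polylogarithmic horizon and polylogarithmically many states reachable by near-optimal actions.
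3. If the values are independent across states and the overestimates have bounded density, Theorems 4 and 5 need only a constant fraction of correct entries.

The paper proceeds as follows. Section 2 gives background. Section 3 defines the error models and a Bellman backup that corrects them. Section 4 states the threshold. Section 5 discusses limitations and Section 6 concludes.

## 2. Background

Let $M=\langle S,A,T,R,\gamma\rangle$ be an unknown Markov decision process (MDP) with $N=|S|$ states, $K=|A|\ge2$ actions, and possibly random rewards in $[0,1]$. Its horizon is $H=1/(1-\gamma)$, and its optimal values $V^*$ and $Q^*$ lie in $[0,H]$. Fix a deterministic optimal policy $\pi^*$ and write $\bar s=(s,\pi^*(s))$.

The *gap* of $(s,a)$ is $V^*(s)-Q^*(s,a)$. Given a start state $s_0$, let $S_\Delta$ be the set of states reachable from $s_0$ using only actions with gap at most $\Delta$.

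An agent *with resets* can act in its current state or return to $s_0$. An agent *with a simulator* can sample any state-action pair. Without prior knowledge, planning with a simulator at a cost independent of $N$ is exponential in the horizon [Kearns et al., 2002].

An intertask mapping $h$ with domain $D\subseteq S\times A$ produces a table $W$. On $D$ we have $W(s,a)=Q_{\rm src}(h(s,a))\in[0,H]$, and elsewhere $W(s,a)=\bot$. The table is fixed before learning begins, so rereading an entry does not remove its error. The condition $W(\bar s)\ge V^*(s)$ for all $s$ is the $0$-weak admissibility of Mann and Choe [2012].

We treat discounting as stopping. In a *run*, after each action with reward $r$, the process stops with probability $1-\gamma$ and pays $Hr$. A run has expected length $H$, and its expected payoff is the value of the policy followed.

Finally, $x_+=\max(x,0)$ and $\mathrm{kl}(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$.

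## 3. Action-value Correction with Noisy Heuristics

Using $W$ as an initialization can fail at any positive error rate. Take a chain of $L$ states with $H=2L$. One action advances toward an absorbing state with reward $1$, and the others lead to an absorbing state with reward $1/4$. Let $W=Q^*$, except that each advancing entry is independently set to zero with probability $q$. Delayed Q-learning never tries a zeroed action. With probability $1-(1-q)^L$, it therefore loses at least $H/4$ however often it is reset.

Our first model allows such underestimates, together with overestimates and missing entries.

**Definition 1** *Let $0\le\lambda<1$, $p,q>0$, $p+q<1$ and $\beta\ge0$. Let $D$ and $D^+,D^-\subseteq D$ be random sets of pairs, whose restrictions to different states are independent, such that for all $s$ and $a$*

$$\Pr[\bar s\notin D]\le\lambda,\qquad \Pr[(s,a)\in D^+]\le p\Pr[(s,a)\in D],\qquad \Pr[\bar s\in D^-]\le q\Pr[\bar s\in D].$$

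*A* **$(\lambda,p,q)$-noisy heuristic** *with tolerance $\beta$ is any table with domain $D$, chosen with knowledge of $M$ and these sets, such that*

$$W(s,a)\le Q^*(s,a)+\beta\ \text{ if }(s,a)\in D\setminus D^+,\qquad W(\bar s)\ge V^*(s)-\beta\ \text{ if }\bar s\in D\setminus D^-.$$

*Its* **information** *is $I=(1-\lambda)\,\mathrm{kl}(1-q\|p)$.*

The learner does not see $D^+$ or $D^-$. As with weak admissibility, all actions other than $\pi^*(s)$ may be underestimated without limit. Errors within one state may be correlated, as happens when the whole state is mapped incorrectly.

Our second model allows almost all entries to be wrong, provided the overestimates are spread out.

**Definition 2** *Let $\rho\in(0,1]$ and $B\ge1$. A random table is a* **$(\rho,B)$-scattered heuristic** *with tolerance $\beta$ if its rows $W(s,\cdot)$ are independent and, for all $s$, $a$ and intervals $J$,*

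$$\Pr\big[|W(\bar s)-V^*(s)|\le\beta\big]\ge\rho,\qquad \Pr\big[W(s,a)\in J,\ W(s,a)>Q^*(s,a)+\beta\big]\le B|J|/H.$$

*For this model put $\kappa=(4K)^{-8/\rho^2}/(2B)$.*

For example, each entry may independently be exact with probability $0.01$ and uniform on $[0,H]$ otherwise.

**Definition 3** *A heuristic is* **correctable** *if it is noisy with $I>\ln K$, or scattered with $\beta\le\kappa H/4$.*

To correct a table we compare entries along runs, counting each state only once. A run is *committed* if, on revisiting a state, it repeats the action first used there. Its *trace* lists its state-action pairs in order of first visit. For a trace $y=(x_1,a_1,\dots,x_j,a_j)$, let $|y|=j$, and let $W(y)$ and $Q^*(y)$ refer to the last pair.

An *extension* of $y$ starts a run at $x_j$ and uses $a_i$ whenever it is at $x_i$. It ends when the run stops or reaches a state $x\notin\{x_1,\dots,x_j\}$. For a function $U$ on states, let $\mathcal E_y[U]$ be the expected outcome, where the outcome is the payoff in the first case and $U(x)$ in the second.

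The backup has a depth $\ell$, increments $b,c\ge0$, and a target score $z_0$. It also has a rule, depending on $W$, that declares some traces with $W(y)\neq\bot$ to be *consulted*. For a real score $z$, define

$$G(y,z)=\begin{cases}H\cdot\mathbf 1\{z\ge z_0\}&\text{if }|y|=\ell,\\ \mathcal E_y\big[x\mapsto\max_aF(yxa,z)\big]&\text{if }|y|<\ell,\end{cases}\tag{1}$$

$$F(y,z)=\begin{cases}\max\big\{G(y,z-c),\ \min\{W(y),\,G(y,z+b)\}\big\}&\text{if $y$ is consulted},\\ G(y,z)&\text{otherwise.}\end{cases}\tag{2}$$

Accepting $W(y)$ as a cap on the value earns $b$ points, and overruling it costs $c$ points. By backward induction, $F$ and $G$ lie in $[0,H]$ and are nondecreasing in $z$. Thus (2) is the median of the entry and two continuation values. A median recursion of this shape appears in sequential assignment [Derman et al., 1972], and a budget for overruling a heuristic appears in limited discrepancy search [Harvey and Ginsberg, 1995].

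For the analysis we give each trace two scores. Both are sums over its consulted prefixes $y'$.

- $Z^+$ adds $b$ if $W(y')>Q^*(y')+\beta$, and $-c$ otherwise.
- $Z^-$ adds $b$ if $W(y')\ge Q^*(y')-\beta$, and $-c$ otherwise.

For a fixed table, define

$$e^+(s)=K^\ell\Pr\nolimits_{\rm unif}[\text{the trace reaches length $\ell$, with }Z^+\ge z_0],$$
$$e^-(s)=\Pr\nolimits_{\pi^*}[\text{the trace reaches length $\ell$, with }Z^-<z_0].$$

Both runs start at $s$ and are scored on their first $\ell$ pairs. The first is a committed run with a uniformly random action at each new state. The second follows $\pi^*$.

An agent without a simulator cannot always obtain the sample it wants. We therefore allow *lossy dynamics*. Each attempt to act at $x$ independently aborts the run, with payoff $0$, with some probability $\phi(x)$. The quantities $V^*$, $Q^*$ and $e^\pm$ always refer to the true dynamics.

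**Lemma 1** *(Correction) Let $W$ be any table, and compute $F$ under any lossy dynamics. Let $f(s)$ be the probability that a run of $\pi^*$ from $s$ aborts before its trace has length $\ell$. Then for all $s$ and $a$,*

$$F((s,a),0)\le Q^*(s,a)+\beta+He^+(s),\qquad F(\bar s,0)\ge V^*(s)-\beta-He^-(s)-Hf(s).$$

**Proof** Let $P_y(x)$ be the probability that an extension of $y$ ends at the new state $x$, and $f_y$ the probability that it aborts.

Under the true dynamics, consider the process that starts at $Q^*(y)$, then equals $V^*$ of the current state, and freezes at the payoff when the run stops. By the Bellman equation it is a bounded supermartingale, and it is a martingale if $y$ follows $\pi^*$. An abort lowers the outcome by an amount between $0$ and $H$. Optional stopping gives

$$\mathcal E_y[V^*]\le Q^*(y),\qquad\text{and}\qquad \mathcal E_y[V^*]\ge Q^*(y)-Hf_y\ \text{ if $y$ follows }\pi^*.\tag{3}$$

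*Upper bound.* Put $X(y,z)=(F(y,z)-Q^*(y)-\beta)_+$. Let $z'$ be $z$ plus the increment of $Z^+$ at $y$. We claim that

$$X(y,z)\le(G(y,z')-Q^*(y)-\beta)_+.$$

If $y$ is not consulted, this is an equality. If it is consulted and $W(y)>Q^*(y)+\beta$, use $F(y,z)\le G(y,z+b)$. Otherwise use $F(y,z)\le\max\{G(y,z-c),Q^*(y)+\beta\}$.

For $|y|=\ell$, the claim gives $X(y,z)\le H\mathbf 1\{z'\ge z_0\}$. For $|y|<\ell$, combine it with (3) and $\sum_xP_y(x)\le1$ to get

$$X(y,z)\le\sum_xP_y(x)\Big(\max_aF(yxa,z')-V^*(x)-\beta\Big)_+\le\sum_{x,a}P_y(x)\,X(yxa,z').$$

Unroll this inequality from $((s,a),0)$. Losses only decrease $P_y(x)$, so each trace of length $\ell$ receives weight at most $K^\ell$ times its probability under the uniform committed run. Hence $X((s,a),0)\le He^+(s)$.

*Lower bound.* For $y$ following $\pi^*$, put $Y(y,z)=(Q^*(y)-\beta-F(y,z))_+$. Now let $z'$ be $z$ plus the increment of $Z^-$ at $y$. Then

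$$Y(y,z)\le(Q^*(y)-\beta-G(y,z'))_+.$$

Indeed, if $y$ is consulted and $W(y)\ge Q^*(y)-\beta$, then $F(y,z)\ge\min\{Q^*(y)-\beta,G(y,z+b)\}$. In the other cases $F(y,z)\ge G(y,z')$.

For $|y|=\ell$ this gives $Y(y,z)\le H\mathbf 1\{z'<z_0\}$. For $|y|<\ell$, (3) gives

$$Y(y,z)\le Hf_y+\sum_xP_y(x)\,Y(yx\pi^*(x),z').$$

Unrolling yields $Y(\bar s,0)\le Hf(s)+He^-(s)$. ■

The tolerance $\beta$ appears once and does not accumulate with depth. The remaining errors are statements about single traces, so they can be bounded without regard to the structure of the MDP.

**Lemma 2** *(Error Decay) For a correctable heuristic there is $g>0$, depending only on $K$ and on $(\lambda,p,q)$ or $(\rho,B)$, with the following property. For every even $\ell$, the backup can be configured so that $\mathbb E_W[e^+(s)+e^-(s)]\le4e^{-g\ell}$ for all $s$.*

Logarithmic depth therefore suffices. Ordinary sparse sampling at that depth would cost a quasi-polynomial number of samples. We instead use multilevel Monte Carlo [Giles, 2008] recursively, as Syed and Wang [2023] and Beck et al. [2023] do for other nested expectations.

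**Lemma 3** *(Estimation) Fix a table, lossy dynamics, a state $s$ and an integer $k\ge0$. Using at most $(40K)^{3\ell}16^k$ extensions and recursive calls, one can compute estimates $\hat F_a$ with*

$$\mathbb E\max_a\big(\hat F_a-F((s,a),0)\big)^2\le H^24^{-k}.$$

Lemmas 2 and 3 are proved in the Appendix.

## 4. Transferring a Noisy Heuristic

Throughout this section $\epsilon,\delta\in(0,1]$. The learner knows $\gamma$, $\beta$ and the parameters of the error model. The notation $\mathrm{poly}$ denotes a polynomial whose degree and coefficients depend only on $K$ and on $(\lambda,p,q)$ or $(\rho,B)$. Probabilities and expectations include the draw of $W$.

**Theorem 4** *Let $W$ be a correctable heuristic for any MDP $M$. Let $\Delta=2\beta+\epsilon/H$, and suppose a bound $n\ge|S_\Delta|$ is given. There is an agent with resets that, with probability at least $1-\delta$, returns a policy $\pi$ satisfying*

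$$V^\pi(s_0)\ge V^*(s_0)-\epsilon-2\beta H.$$

*Its expected number of timesteps and its expected computation are $\mathrm{poly}(n,H,1/\epsilon,1/\delta)$.*

For comparison, the bound of Mann and Choe [2012], which needs no resets, is proportional to the number of pairs that $W$ does not eliminate. That number is at least $N$. In Theorem 4, $n$ can be exponentially smaller than $N$, and weak admissibility can fail at a constant fraction of the states.

A simulator removes the dependence on $n$.

**Theorem 5** *Let $W$ be a correctable heuristic for any MDP $M$, and suppose a simulator is available.*

*(i) For any fixed $(s,a)$, one can estimate $Q^*(s,a)$ to within $\beta+\epsilon$ with probability at least $1-\delta$, at expected cost $\mathrm{poly}(H,1/\epsilon,1/\delta)$.*

*(ii) There is a randomized policy with expected cost $\mathrm{poly}(H,1/\epsilon)$ per decision whose expected value at any fixed $s_0$ is at least $V^*(s_0)-\epsilon-\beta H(2+\sqrt H\ln K)$.*

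Part (ii) needs more than acting greedily on part (i). By influencing near-ties, the table could steer a greedy agent toward the rare regions where correction fails. The proof prevents this by randomizing.

The next theorem shows that the condition $I>\ln K$ is exact.

**Theorem 6** *Fix $K,\lambda,p,q$ as in Definition 1 with $I\le\ln K$. There is $c_0>0$ such that, for arbitrarily large $N$, some family of deterministic $N$-state MDPs has the following properties.*

1. *The horizon is $H=O(\log^2N)$, and $|S_\Delta|\le H$ for all $\Delta<H/2$.*
2. *Each member has a $(\lambda,p,q)$-noisy heuristic with tolerance $0$.*
3. *Suppose a learner has a simulator, the entire table and unlimited computation, and uses at most $c_0N/\log N$ samples in expectation on each member. Then on some member its policy has expected loss at least $H/5$ at $s_0$.*

*If $I<\ln K$, the same holds with $H=O(\log N)$ and $c_0N$ samples.*

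The proofs are in the Appendix. Any deterministic MDP can be solved from scratch with $NK$ simulator calls, so in Theorem 6 the table saves at most a logarithmic factor. When $I>\ln K$, Theorem 4 solves tasks with the same $H$ and $|S_\Delta|$ in polylogarithmically many steps, for constant $\epsilon$ and $\delta$.

As an illustration, let $p=q$. With two actions and a complete mapping, about 22% of the entries can be wrong. If half of the mapping is deleted, the limit is about 13%. In general, when $\mathrm{kl}(1-q\|p)>\ln K$, the critical deletion rate is

$$\lambda_c=1-\frac{\ln K}{\mathrm{kl}(1-q\|p)}.$$

The roughly linear effect of deletion that Mann and Choe observed therefore does not describe the worst case. The cost must also rise as the threshold is approached.

**Proposition 7** *Fix $K,p,q$ with $\lambda_c>0$. As $\lambda\uparrow\lambda_c$, any bound $O((nH/(\epsilon\delta))^d)$ that is valid in Theorem 4 has $d=\Omega(1/(\lambda_c-\lambda))$.*

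## 5. Discussion

The strength of these results is that they assume nothing about the transition structure. The target may be stochastic and may contain cycles, yet its threshold is no worse than that of finding one hidden path. Lemma 1 holds for every table, so another error model can be handled by proving its analogue of Lemma 2.

The main limitation is independence across states. A mapping that is wrong throughout a whole region is not covered. We also require known error parameters and either resets or a simulator, so we do not bound the sample complexity of exploration along a single unbroken trajectory. The polynomials have large degree, especially for scattered heuristics, and we make no claim of practical efficiency. Near the threshold our degree is $O((\lambda_c-\lambda)^{-2})$, which leaves a gap to Proposition 7.

## 6. Conclusion

We determined when a transferred table with independently placed gaps and errors can remove the size of the state space from the cost of learning. For a fixed number of actions and adversarial wrong values, this is possible in all MDPs exactly when $(1-\lambda)\,\mathrm{kl}(1-q\|p)>\ln K$. For independent, scattered wrong values, any constant fraction of correct entries is enough. In both cases the learner uses the target's Bellman equation to check transferred values against one another.

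## Appendix

We first prove the two remaining lemmas and then the results of Section 4. We use the Chernoff bound $\Pr[X\le\mu/2]\le e^{-\mu/8}$ for a binomial variable $X$ with mean $\mu$.

### A.1. Proof of Lemma 2

The runs defining $e^\pm(s)$ are independent of $W$. We may therefore condition on the trace, whose states are distinct.

**Noisy heuristics.** Consult every trace whose last pair is in $D$, and set

$$b=\ln\frac{1-q}{p},\qquad c=\ln\frac{1-p}{q},\qquad z_0=\frac{\ell(I+\ln K)}2.$$

Both $b$ and $c$ are positive because $p+q<1$.

On a fixed trace, $Z^+$ is at most a sum of $\ell$ independent variables $\sigma$. Each equals $b$ on $D^+$, $-c$ on $D\setminus D^+$, and $0$ off $D$. Since $pe^b+(1-p)e^{-c}=1$, each has $\mathbb Ee^\sigma\le1$. Markov's inequality gives

$$\mathbb E\,e^+(s)\le K^\ell e^{-z_0}=e^{-\ell(I-\ln K)/2}.$$

On a fixed trace of $\pi^*$, $Z^-$ is at least a sum of $\ell$ independent variables. Each equals $-c$ on $D^-$, $b$ on $D\setminus D^-$, and $0$ off $D$. Since $(1-q)b-qc=\mathrm{kl}(1-q\|p)$, each has mean at least $I$. Hoeffding's inequality gives

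$$\mathbb E\,e^-(s)\le\exp\Big(-\frac{\ell(I-\ln K)^2}{2(b+c)^2}\Big).$$

**Scattered heuristics.** Consult a trace if it has at least two pairs and its last two entries are present and differ by at most $\kappa H$. Set $b=1$, $c=0$ and $z_0=\rho^2\ell/8$.

Fix a trace. Given the rows of its earlier states, a position contributes to $Z^+$ with probability at most $2B\kappa$. A union bound over sets of $\lceil z_0\rceil$ positions gives

$$\mathbb E\,e^+(s)\le K^\ell2^\ell(2B\kappa)^{z_0}=2^{-\ell}.$$

Split a length-$\ell$ trace of $\pi^*$ into $\ell/2$ blocks of two consecutive pairs. Call a block *accurate* if both entries are within $\beta$ of their true values. Blocks are accurate independently, each with probability at least $\rho^2$. So fewer than $2z_0$ are accurate with probability at most $e^{-\rho^2\ell/16}$.

Call $j$ a *jump* if $|V^*(x_{j+1})-V^*(x_j)|>\kappa H/2$. By (3), the sequence $V^*(x_j)$, frozen at the payoff when the run stops, is a martingale in $[0,H]$. After any stopping time, its squared increments have conditional expected sum at most $H^2$. The expected number of further jumps is thus at most $4/\kappa^2$.

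Let $r=\lceil8/\kappa^2\rceil$. By Markov's inequality, $r$ further jumps occur with conditional probability at most $1/2$. Iterating, more than $z_0$ jumps occur with probability at most $2\cdot2^{-z_0/r}$.

In an accurate block without a jump, the two entries differ by at most $2\beta+\kappa H/2\le\kappa H$. Its second position is then consulted and adds $1$ to $Z^-$. Hence

$$\mathbb E\,e^-(s)\le e^{-\rho^2\ell/16}+2\cdot2^{-z_0/r}.$$

In both models the bounds sum to at most $4e^{-g\ell}$ for a suitable $g>0$. ■

### A.2. Proof of Lemma 3

Rescale so that $H=1$. We define a procedure $\mathrm{Est}(y,x,z,k)$, where $y$ may be empty. It estimates the vector $(F(yxa,z))_a$ with mean squared sup-norm error at most $4^{-k}$.

If $k=0$, it returns zeros. If $k\ge1$ and $|y|=\ell-1$, it evaluates (1) and (2) exactly. Otherwise the vector is a function of at most $2K$ values $G(y',z')$, and this function is $1$-Lipschitz in the sup norm. It suffices to estimate each such value with mean squared error $4^{-k}/(2K)$.

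Put $m=k+\lceil\log_4(4K)\rceil$. For $0\le i\le m$, a level-$i$ sample $\Gamma_i$ is obtained from one extension of $y'$ as follows.

- $\Gamma_0$ is the payoff if the run stops, and $0$ otherwise.
- For $i\ge1$, $\Gamma_i=\hat U_i-\hat U_{i-1}$ if the extension reaches a new state $x'$, and $0$ otherwise. Here $\hat U_j$ is the largest coordinate returned by a fresh call to $\mathrm{Est}(y',x',z',j)$.

At each level $i$, average $18\cdot8^{m-i}$ independent samples, and add these averages.

Since $\hat U_0=0$, the expectations telescope. By induction on the remaining depth, the bias is at most $2^{-m}$, and $\mathbb E\Gamma_i^2\le(2^{-i}+2^{1-i})^2=9\cdot4^{-i}$. The variance is therefore at most

$$\sum_{i=0}^m\frac{9\cdot4^{-i}}{18\cdot8^{m-i}}\le4^{-m}.$$

The mean squared error is at most $2\cdot4^{-m}\le4^{-k}/(2K)$, as required.

Suppose calls one step deeper with accuracy index $i$ cost at most $C16^i$, where $C\ge1$. Since $16^m\le256K^216^k$, the present call costs at most

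$$1+2K\sum_{i=0}^m18\cdot8^{m-i}\cdot3C16^i\le1+216KC16^m\le(40K)^3C16^k.$$

The deepest calls cost $1$, so induction completes the proof. ■

### A.3. Proof of Theorem 4

Set

$$\xi=\frac{\epsilon}{8H},\qquad J=\Big\lceil\frac{16H}{\epsilon}\Big(n+\ln\frac4\delta\Big)\Big\rceil,\qquad u_0=\frac{\delta}{4nJ}.$$

Let $\ell$ be the least even integer with $4nHe^{-g\ell}/\xi\le\delta/4$. Let $k$ be the least integer with $JH^24^{-k}/\xi^2\le\delta/4$. Put $m=\lceil nH^2K^\ell/(u_0\xi)\rceil$.

**The agent.** The agent stores actions at a growing set of states, initially empty, in the manner of the known states of Kearns and Singh [2002]. It performs $J$ rounds.

In each round it starts a run at $s_0$ and follows the stored actions. The run either stops or *escapes* to a state $s$ with no stored action. After an escape, the agent applies Lemma 3 at $s$ and stores an action maximizing $\hat F_a$. After the last round it returns the stored actions, completed arbitrarily to a policy.

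When Lemma 3 requests a sample of $(x,a)$, the agent makes up to $m$ independent attempts. An attempt starts a run at $s_0$ and follows the stored actions. If it escapes to $s$, it continues as a fresh uniform committed run from $s$, ignoring the stored actions. If that run visits $x$, the agent takes $a$ and returns the outcome.

If all attempts fail, the extension is aborted. This implements lossy dynamics with $\phi(x)=(1-p_x)^m$, where $p_x$ is the success probability of one attempt.

**Aborts are rare under $\pi^*$.** Let $u(s)$ be the current probability of escaping to $s$. Suppose that $s\in S_\Delta$ and $u(s)\ge u_0$.

Let $v(x)$ be the probability that $x$ is among the first $\ell$ distinct states of a true run of $\pi^*$ from $s$. Then $v$ is supported on $S_\Delta$, and $p_x\ge u_0K^{-\ell}v(x)$. Before its trace has length $\ell$, that run acts at $x$ at most $Hv(x)$ times in expectation. Using $(1-p_x)^m\le1/(mp_x)$, we get

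$$f(s)\le\sum_{x:\,v(x)>0}Hv(x)\,\frac{K^\ell}{mu_0v(x)}\le\frac\xi H.\tag{4}$$

**Failure events.** Each of the following events has probability at most $\delta/4$.

1. Some $s\in S_\Delta$ has $H(e^+(s)+e^-(s))>\xi$. This follows from Lemma 2 and Markov's inequality.
2. Some round escapes to a state $s\in S_\Delta$ with $u(s)<u_0$. This has probability at most $Jnu_0$.
3. In some round the error in Lemma 3 exceeds $\xi$. This follows from the choice of $k$.
4. The escape probability exceeds $\epsilon/(2H)$ in every round, yet at most $n$ rounds escape. This follows by comparison with a binomial variable of mean $J\epsilon/(2H)\ge8(n+\ln(4/\delta))$.

Assume that none occurs. We show by induction that every stored state lies in $S_\Delta$ and every stored action has gap at most $2\beta+4\xi\le\Delta$. If this holds so far, the next escape is to a state $s\in S_\Delta$. For the chosen action $\hat a$, Lemma 1 and (4) give

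$$Q^*(s,\hat a)\ge F((s,\hat a),0)-\beta-He^+(s)\ge F(\bar s,0)-2\xi-\beta-He^+(s)\ge V^*(s)-2\beta-4\xi.$$

This completes the induction, so at most $n$ rounds escape. Some round therefore has escape probability at most $\epsilon/(2H)$. Storing more actions never increases that probability.

A run of the returned policy takes at most $H$ steps in expectation before it stops or escapes, and it loses at most $H$ after an escape. Its loss is at most

$$H(2\beta+4\xi)+H\cdot\frac{\epsilon}{2H}=2\beta H+\epsilon.$$

**Cost.** Each extension makes at most $H$ requests in conditional expectation, and each attempt takes at most $H+1$ steps in conditional expectation. The expected number of timesteps is $O(J(40K)^{3\ell}16^kmH^2)$. This is polynomial because $\ell$ and $k$ are logarithmic in $nH/(\epsilon\delta)$. Each step and recursive call needs only polynomial bookkeeping. ■

### A.4. Proof of Theorem 5

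**(i)** For a fixed state $x$, apply Lemma 3 with $\phi=0$ and put $\hat V(x)=\max_a\hat F_a$. Lemmas 1–3 give

$$\mathbb E\big(|\hat V(x)-V^*(x)|-\beta\big)_+\le H(4e^{-g\ell}+2^{-k}).$$

Draw $m$ samples $(r_i,x_i)$ from $(s,a)$, and let $\hat Q$ be the average of $r_i+\gamma\hat V(x_i)$. The $x_i$ are independent of $W$, so

$$\mathbb E\big(|\hat Q-Q^*(s,a)|-\beta\big)_+\le H(4e^{-g\ell}+2^{-k}+m^{-1/2}).$$

Choose logarithmic $\ell$ and $k$, and polynomial $m$, to make this at most $\epsilon\delta$. Markov's inequality proves (i).

**(ii)** Put

$$\beta'=\beta+\frac{\epsilon}{2H(2+\sqrt H\ln K)},\qquad\tau=\beta'\sqrt H,\qquad t_0=\Big\lceil H\ln\frac{4H}\epsilon\Big\rceil.$$

At each step, estimate all $K$ action-values with fresh samples. Choose $a$ with probability proportional to $\exp(\hat Q(s,a)/\tau)$.

Call a step *bad* if some estimate errs by more than $\beta'$. By (i), we can make the probability of this at any fixed state at most $\delta_0$, where $Ht_0e^{t_0/H}\sqrt{\delta_0}=\epsilon/4$. The cost is $\mathrm{poly}(H,1/\epsilon)$.

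Consider a reference agent that computes the same estimates but chooses $a$ with probability proportional to $\exp(Q^*(s,a)/\tau)$. Write $\mathbb E_0$ for its expectation. Its states are independent of $W$, so each of its steps is bad with probability at most $\delta_0$.

At a step that is not bad, the ratio of the two agents' action probabilities is $\Lambda=e^{d_a}/\mathbb E_0e^{d_a}$, where $d_a=(\hat Q(s,a)-Q^*(s,a))/\tau$. Here $|d_a|\le H^{-1/2}$. Conditionally on the past and the estimates, Hoeffding's lemma and Jensen's inequality give

$$\mathbb E_0\Lambda^2=\frac{\mathbb E_0e^{2d_a}}{(\mathbb E_0e^{d_a})^2}\le e^{2/H}.$$

By change of measure and the Cauchy–Schwarz inequality, the real agent's first bad step is step $t$ with probability at most $e^{t/H}\sqrt{\delta_0}$, for $t=0,1,\dots$ Hence a bad step occurs before $t_0$ with probability at most $\epsilon/(4H)$.

The softmax choice has expected estimated value within $\tau\ln K$ of the largest estimate. At a step that is not bad, the expected gap is therefore at most $2\beta'+\tau\ln K$.

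The agent's loss is the expected discounted sum of its gaps. The part of this sum from any stopping time $t$ onward has conditional expectation at most $\gamma^tH$. Stopping at the earlier of $t_0$ and the first bad step bounds the loss by

$$H(2\beta'+\tau\ln K)+\frac\epsilon4+\gamma^{t_0}H\le\beta H(2+\sqrt H\ln K)+\epsilon.\qquad■$$

### A.5. Proof of Theorem 6

**The family.** There are $L+1$ layers of $w$ states each, and $H=2L$. Fix $x_1^*=s_0$ in the first layer and $x_{L+1}^*$ in the last. States in the last layer are absorbing. The reward is $1$ at $x_{L+1}^*$ and $0$ elsewhere.

Draw $x_2^*,\dots,x_L^*$ uniformly from their layers and $a_1^*,\dots,a_L^*$ uniformly from $A$. Call this choice $\omega$. The *path pair* $(x_t^*,a_t^*)$ leads to $x_{t+1}^*$. Every other pair in layer $t\le L$ receives a fixed successor, drawn independently and uniformly from the other $w-1$ states of layer $t+1$.

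The path pair in layer $t$ has value $v_t=\gamma^{L+1-t}H\ge H/2$. All other pairs in the first $L$ layers have value $0$. Thus $|S_\Delta|=L+1\le H$ for $\Delta<H/2$.

The table is exact in the last layer. In layer $t\le L$, its entries are independent with the following laws.

| | $\bot$ | $v_t$ | $0$ |
|---|---|---|---|
| path pair | $\lambda$ | $(1-\lambda)(1-q)$ | $(1-\lambda)q$ |
| other pair | $\lambda$ | $(1-\lambda)p$ | $(1-\lambda)(1-p)$ |

This is a $(\lambda,p,q)$-noisy heuristic with tolerance $0$. It arises from an intertask mapping into a source task consisting of the path and one dead state.

Let $Z$ be the sum, over the $L$ path entries, of the log-likelihood ratio of the first row to the second. Its terms are independent and identically distributed, with mean $I$ and variance $\sigma^2>0$.

**A bound on success.** Suppose a learner makes at most $m=\lfloor(w-1)\ln w\rfloor$ queries and outputs a sequence of $L$ actions. It *succeeds* if this sequence is $(a_1^*,\dots,a_L^*)$. We claim that for every $z$,

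$$\Pr[\text{success}]\le\Pr[Z>z]+w^2e^zK^{-L}.\tag{5}$$

By averaging, we may take the learner to be deterministic. We may also assume that it never repeats a query or queries the last layer. Its transcript $\theta$ consists of $W$ and the answers it receives.

Let $P_\omega$ be the law of $\theta$ given $\omega$. Let $P_0$ be its law when, in the first $L$ layers, every entry follows the second row and every successor is uniform on the whole next layer. Then

$$P_\omega(\theta)\le P_0(\theta)\,e^{Z}\Big(\frac w{w-1}\Big)^m\prod_{t=1}^L\chi_t.$$

Here $\chi_t=1$ if $(x_t^*,a_t^*)$ was not queried. If it was queried, $\chi_t=w\cdot\mathbf 1\{\text{the answer was }x_{t+1}^*\}$.

Fix $\theta$ and set $(a_t^*)$ equal to the learner's output. For each $t<L$ and each $x_t^*$, the sum of $\chi_t$ over $x_{t+1}^*$ is $w$. Also $\chi_L\le w$. Hence the sum of $\prod_t\chi_t$ over $x_2^*,\dots,x_L^*$ is at most $w^L$.

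Each $\omega$ has probability $w^{1-L}K^{-L}$, and $(w/(w-1))^m\le w$. Summing over $\theta$ gives $\Pr[\text{success},\,Z\le z]\le w^2e^zK^{-L}$, which proves (5).

**Parameters.** If $I\le\ln K$, take $L=\lceil(30\ln w/\sigma)^2\rceil$ and $z=LI-\sigma\sqrt L/10$. By the central limit theorem, $\Pr[Z>z]\le0.55$ for large $w$.

If $I<\ln K$, we may instead take $L=\lceil6\ln w/(\ln K-I)\rceil$ and $z=L(I+\ln K)/2$. Then $\Pr[Z>z]\to0$.

In both cases $z\le L\ln K-3\ln w$, so (5) bounds the success probability by $0.55+1/w$.

Now consider a learner that returns a policy after at most $(m-L)/100$ samples in expectation. Stop it if it tries to exceed $m-L$ samples, which happens with probability at most $0.01$. Otherwise execute its policy for $L$ steps, using $L$ more queries.

It follows that, for large $w$, the original policy follows the path with probability at most $0.6$. Its expected loss, averaged over the family, is at least $0.4\,v_1\ge H/5$. Some member attains at least this average.

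Finally, $N=w(L+1)$. So $m-L=\Theta(N/\log N)$ for the first choice of $L$, and $m-L=\Theta(N)$ for the second. ■

### A.6. Proof of Proposition 7

Use the family of Section A.5, for which (5) holds at all rates. Put $t=I-\ln K=(\lambda_c-\lambda)\,\mathrm{kl}(1-q\|p)$ and $\lambda'=2\lambda_c-\lambda$. For small $t$ we have $\lambda'<1$ and $r:=\mathrm{kl}(\lambda'\|\lambda)=O(t^2)$, so we may assume $2r<t/3$.

At deletion rate $\lambda'$, the terms of $Z$ would have mean $\ln K-t$. The lower bound in Cramér's theorem therefore gives, as $L\to\infty$,

$$\Pr[Z\le L(\ln K-t)]\ge e^{-(r+o(1))L}.$$

Take $w=\lceil e^{tL/3}\rceil$. By (5), a learner limited to $m$ queries fails with probability at least $f=e^{-2rL}$ for large $L$.

Run an agent satisfying Theorem 4 with $\epsilon=\delta=f/4$ and $n=H$. Since $V^*(s_0)\ge1$, its policy leaves the path with probability at most $f/2$. The agent must therefore use more than $m-L$ samples with probability at least $f/2$, and its expected cost is at least $e^{(t/3-2r-o(1))L}$.

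The assumed bound on that cost is $e^{(4rd+o(1))L}$. Hence $d\ge(t/3-2r)/(4r)=\Omega(1/t)$. ■
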